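# The Communication Cost of Filtering Streaming Graph Signals: A Factor-of-Two Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed graph filter pays one exchange between neighbors for each application of the graph shift. When many signals are filtered, recursions with memory can share shifts between them. This paper determines how much sharing can save. For exact filtering by linear strategies, we find the optimal number of shifts per sample for every shift operator and every filter. For almost every filter, it is half the number of distinct eigenvalues, rounded up. For approximate filtering of white inputs, we consider all strategies that access the graph through shifts, including nonlinear, randomized and noncausal ones. A strategy with $K$ shifts per sample is always matched, up to a constant factor in worst-case error, by a memoryless polynomial filter of degree $\lceil(2+\delta)K\rceil$. This holds for every continuous frequency response, and the constant depends only on $\delta$. The factor two is optimal, and the heat kernel attains it. Finally, we show that the order-$M$ time-vertex model used in graph diffusion LMS costs $\Theta(\min\{M,\sqrt{M\log(1/\epsilon)}\})$ shifts per sample at accuracy $\epsilon$.

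## I. Introduction

Graph filters can be implemented over a network because their elementary operation, the graph shift, involves only neighboring nodes [2]. A polynomial filter of degree $n$ needs $n$ shifts, and other frequency responses are handled by polynomial approximation [3]. The number of shifts measures the communication load.

With streaming data, one need not start afresh at each sample. Hua *et al.* [1] learn filters of the form

$$
\boldsymbol y(t)=\sum_{m=0}^{M-1}h_m\boldsymbol S^m\boldsymbol x(t-m), \tag{1}
$$

and their nodes store past shifted signals so that one round of $M-1$ scalars per sample suffices. Autoregressive moving average (ARMA) graph filters go further and feed past outputs back [4], [5]. On a constant input, they realize rational responses, which can be far more selective than polynomials of the same order. These designs raise a basic question: when every sample carries new information, how much communication can memory replace?

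*Related works:* The temporal behavior of particular graph recursions is studied in [4]–[6]. Reconciling a rational graph response with temporal bandwidth is left open in [4]. In numerical linear algebra, polynomial inapproximability has been turned into lower bounds on matrix-vector products for randomized algorithms [8]–[10]; see also [11]. The closest result is that of Dereziński, Epperly and Meyer [9], which treats general matrix functions. It concerns a single input vector or a spectral sum, and it does not grow with the number of inputs. The underlying simulation [8] replaces $Q$ products by a block Krylov method with order $Q^2$ products, so it does not preserve a cost per sample.

*Contributions:* We prove the following results.

1. Let the shift have a minimal polynomial of degree $r$. The cost per sample of applying a filter $g$ exactly is $\min\{\deg g,\,r-d\}$, where $d$ is the least degree of a rational relation satisfied by $g$ (Theorem 1). A new block recursion attains this cost.
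2. If any strategy with $K$ shifts per sample has worst-case error $\epsilon$, then for every $n>2K$ some polynomial of degree $n$ has error at most $(1+24\sqrt{K/(n-2K)})\,\epsilon$ (Theorem 2). This is the main result. It involves no logarithmic loss and no smoothness assumption beyond continuity.
3. For the heat kernel, the ratio of the streaming cost to the polynomial degree tends to $1/2$ (Theorem 3). The factor two in Theorem 2 is therefore sharp.
4. The cost of model (1) is determined up to an absolute constant (Theorem 4).

Several tools are classical. Lemma 1 is a form of the realization theory of polynomial matrices [12], [13]. The pair of degrees $(d,r-d)$ is familiar from scalar rational interpolation [14], and matrix polynomial interpolants of low McMillan degree are studied in [15]. Lemma 4 adapts Wolff's $\bar\partial$ method for the corona and ideal problems [16], where the exponent two is also critical [17]. Lemma 6 uses the random-rotation method of [8], [9], in a form that preserves the number of products. The approximation of monomials in Section V is due to Newman and Rivlin [18]; see also [19].

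Section II defines the strategies and their cost. Section III solves the exact problem. Section IV proves the factor-of-two law and its sharpness. Section V returns to model (1).

**Notations:** Vectors and matrices are in boldface. The degree of a polynomial vector is the largest degree of its entries. For $T\times T$ matrices, we set $\langle\boldsymbol A,\boldsymbol B\rangle=\frac1T\mathrm{Tr}(\boldsymbol A\boldsymbol B^*)$ and $|\boldsymbol A|=\langle\boldsymbol A,\boldsymbol A\rangle^{1/2}$, so that $|\boldsymbol I|=1$. For functions on the unit circle, $\|\cdot\|_2$ refers to the measure $d\theta/2\pi$. The imaginary unit is $\mathrm i$, and logarithms are natural.

## II. Problem Formulation and Memoryless Solution

### A. Graph filters and strategies

Let $\boldsymbol S\in\mathbb R^{N\times N}$ be the shift operator of a graph with $N$ nodes. One *shift* is one product $\boldsymbol u\mapsto\boldsymbol S\boldsymbol u$, for which each node broadcasts one scalar. Given a response $f$, the task is to compute

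$$
\boldsymbol y(t)=f(\boldsymbol S)\boldsymbol x(t),\qquad t=1,\dots,T.
$$

A strategy has *rate* $K$ if it uses at most $KT$ shifts. All inputs are available from the start, which only strengthens the lower bounds. We consider three classes.

A **linear strategy** starts from the inputs. At each step, it either forms a real linear combination of available signals or shifts one of them. Each available signal is then described by a row of $T$ polynomials. The outputs are

$$
\hat{\boldsymbol y}(t)=\sum_{s=1}^T P_{ts}(\boldsymbol S)\boldsymbol x(s),
$$

and we call $\boldsymbol P(\lambda)$ the transfer matrix. This class contains node-invariant FIR and ARMA filters, warm starts, momentum, and periodic or multirate schemes.

A **general strategy** accesses $\boldsymbol S$ only through shifts, but is otherwise arbitrary. It may use randomness, choose the shifted vectors adaptively, and perform any measurable centralized computation at no cost.

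A **ring protocol** runs on the $N$-cycle, with $\boldsymbol S$ equal to half the adjacency matrix. All nodes execute the same sequence of linear operations and transmissions. The sequence may be tailored to this graph and may send different scalars to the two neighbors. The rate is $K$ if each node sends at most $KT$ scalars in each direction.

### B. Memoryless solution

The following assumption is used in Sections IV and V only.

**Assumption 1 (white inputs).** The inputs are independent standard Gaussian vectors. The shift is symmetric with spectrum in $[-1,1]$, and $f$ is real and continuous on that interval.

The optimal worst-case error $\mathcal E_T(f,K)$ is defined by

$$
\mathcal E_T(f,K)^2=\liminf_{N\to\infty}\ \inf\ \sup_{\boldsymbol S}\ \frac1{NT}\sum_{t}\mathbb E\|\hat{\boldsymbol y}(t)-\boldsymbol y(t)\|^2, \tag{2}
$$

where the infimum is over general strategies of rate $K$. Likewise, $\mathcal E_T^\circ(f,K)^2$ is the infimum, over ring protocols of rate $K$, of the limit of the same mean-square error as $N\to\infty$.

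Let

$$
E_n(f)=\min_{\deg q\le n}\max_{[-1,1]}|f-q|,\qquad
E_n^\circ(f)=\min_{\deg q\le n}\|(f-q)(\cos\theta)\|_2 .
$$

Applying one polynomial to each input separately gives $\mathcal E_T(f,K)\le E_K(f)$ and $\mathcal E_T^\circ(f,K)\le E_K^\circ(f)$ for integer $K$. We compare all strategies with this memoryless solution.

## III. Block Strategies over Graph Signals

### A. Realization of implicit recursions

Our strategy is defined by a system of equations between inputs and outputs. The first lemma counts the shifts needed to solve such a system.

**Lemma 1 (Realization).** *Let $\boldsymbol U,\boldsymbol V$ be real $T\times T$ polynomial matrices with $\det\boldsymbol U=1$. Suppose that row $t$ of $[\boldsymbol U\ \boldsymbol V]$ has degree at most $k_t$. Then $\boldsymbol P=\boldsymbol U^{-1}\boldsymbol V$ is the transfer matrix of a linear strategy with at most $Q=\sum_tk_t$ shifts.*

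*Proof.* For a row $\boldsymbol\ell$ of polynomials in $\lambda^{-1}$, let $\Gamma\boldsymbol\ell$ be the part of $\boldsymbol\ell\boldsymbol P$ with strictly positive powers of $\lambda$. The kernel of $\Gamma$ is closed under multiplication by $\lambda^{-1}$. It contains the rows of $\mathrm{diag}(\lambda^{-k_t})\boldsymbol U$, which is a matrix over $\mathbb R[\lambda^{-1}]$ with determinant $\lambda^{-Q}$. These rows generate a submodule of codimension $Q$. The range $\mathcal V$ of $\Gamma$ thus has dimension at most $Q$.

If $\boldsymbol v=\Gamma\boldsymbol\ell\neq\boldsymbol 0$, then $\boldsymbol v/\lambda$ is a constant row plus $\Gamma(\lambda^{-1}\boldsymbol\ell)$, an element of $\mathcal V$ of smaller degree. Choose a basis of $\mathcal V$ adapted to the filtration by degree. Its elements can then be produced in order, with one shift each. Every row of $\boldsymbol P$ is a constant row plus an element of $\mathcal V$. ∎

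### B. A recursion built from two rational relations

Fix a real polynomial $\chi$ of degree $r$ and a nonzero real polynomial $g$ with $\deg g<r$. A *relation* is a pair $(q,a)$ of real polynomials with $qg\equiv a \pmod\chi$.

Suppose that two relations of degree at most $k\le r$ satisfy

$$
W\triangleq q_1a_2-q_2a_1=c\,\chi,\qquad c\in\mathbb R\setminus\{0\}. \tag{3}
$$

For a polynomial $b$ of degree less than $r$, write $\tilde b=bg\bmod\chi$. Then

$$
b=b_1q_1+b_2q_2,\qquad
b_1=\frac{ba_2-\tilde bq_2}{W},\quad b_2=\frac{\tilde bq_1-ba_1}{W}. \tag{4}
$$

Both numerators vanish modulo $\chi$. Hence $b_1$ and $b_2$ are polynomials, and their degrees are less than $k\le r$.

Start from $b=1$ and apply (4) to every coefficient, $T-1$ times in succession. Collecting terms yields polynomials $c_t$ with

$$
\sum_{t=1}^Tc_t\,q_1^{t-1}q_2^{T-t}=1,\qquad\deg c_t<r. \tag{5}
$$

We define the outputs by the following equations, in which all polynomials are evaluated at $\boldsymbol S$:

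$$
\begin{aligned}
q_1\hat{\boldsymbol y}(t)-q_2\hat{\boldsymbol y}(t+1)&=a_1\boldsymbol x(t)-a_2\boldsymbol x(t+1),\qquad 1\le t<T,\\
\sum_{t=1}^Tc_t\,\hat{\boldsymbol y}(t)&=\sum_{t=1}^T\tilde c_t\,\boldsymbol x(t).
\end{aligned} \tag{6}
$$

Using either relation alone would require inverting $q_i(\boldsymbol S)$. Coupling consecutive samples removes the inversion.

**Lemma 2 (Block recursion).** *System (6) is solved by a linear strategy with at most $k(T-1)+r-1$ shifts, whose transfer matrix satisfies $\boldsymbol P\equiv g\boldsymbol I\pmod\chi$.*

*Proof.* Write (6) as $\boldsymbol U\hat{\boldsymbol y}=\boldsymbol V\boldsymbol x$. The cofactor of $c_t$ in the last row of $\boldsymbol U$ is $q_1^{t-1}q_2^{T-t}$, so $\det\boldsymbol U=1$ by (5). The first $T-1$ rows of $[\boldsymbol U\ \boldsymbol V]$ have degree at most $k$, and the last has degree less than $r$. Lemma 1 gives the count. Finally, $\boldsymbol V\equiv g\boldsymbol U\pmod\chi$, and $\boldsymbol U^{-1}$ is a polynomial matrix. ∎

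### C. Comparison with the memoryless solution

Now let $\chi$ be the minimal polynomial of $\boldsymbol S$. Every polynomial filter equals $g(\boldsymbol S)$ for a unique $g$ of degree less than $r$, and its memoryless cost is $\deg g$.

**Theorem 1 (Exact streaming cost).** *Let $d$ be the least degree of a nonzero relation, and set*

$$
\kappa=\min\{\deg g,\ r-d\}.
$$

*Let $Q_T$ be the least number of shifts with which a linear strategy, designed with full knowledge of $\boldsymbol S$, applies $g(\boldsymbol S)$ exactly to $T$ arbitrary inputs. Then*

$$
\kappa T\le Q_T\le\kappa(T-1)+r-1 .
$$

*Moreover $d\le r/2$, so that $\frac12\deg g\le\kappa\le\deg g$.*

*Proof.* The relations form an $\mathbb R[\lambda]$-module with basis $(1,g)$, $(0,\chi)$. Choose a reduced basis $(q_1,a_1),(q_2,a_2)$, that is, one whose leading coefficient vectors are independent [12], [13]. Let $d_1\le d_2$ be its degrees.

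A change of basis multiplies the determinant by a nonzero constant, so (3) holds. Independence of the leading coefficients gives $d_1+d_2=r$. It also shows that the combination with polynomial coefficients $b_1,b_2$ has degree $\max_i(\deg b_i+d_i)$. Therefore $d_1=d\le r/2$, and every relation of degree less than $r-d$ is a polynomial multiple of $(q_1,a_1)$.

The upper bound follows from the memoryless solution if $\kappa=\deg g$, and from Lemma 2 with $k=r-d$ otherwise.

For the lower bound, take an exact strategy with $Q$ shifts. Its transfer matrix satisfies $\boldsymbol P\equiv g\boldsymbol I\pmod\chi$. Put $k=\lfloor Q/T\rfloor$. Run the strategy on a column $\boldsymbol u$ of $T$ polynomials of degree at most $k$, with the shift acting as multiplication by $\lambda$.

Before each shift, require that the coefficient of $\lambda^k$ in the shifted signal be zero. These are $Q<T(k+1)$ linear conditions on $\boldsymbol u$, and they keep all degrees at most $k$. Hence some $\boldsymbol u\ne\boldsymbol 0$ has $\deg\boldsymbol u\le k$ and $\deg\boldsymbol P\boldsymbol u\le k$. Dividing by a common factor, we may assume that the entries of $\boldsymbol u$ are coprime.

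Each pair $(u_t,[\boldsymbol P\boldsymbol u]_t)$ is a relation of degree at most $k$, so $d\le k$. If $k<r-d$, then $q_1$ divides every $u_t$ and is therefore a nonzero constant. In that case $g=a_1/q_1$ has degree at most $d\le k$. Thus $k\ge\kappa$ in all cases. ∎

**Corollary 1 (Generic filters).** *If $\boldsymbol S$ is symmetric with $r\ge2$ distinct eigenvalues, then almost every filter has memoryless cost $r-1$ and streaming cost $\kappa=\lceil r/2\rceil$.*

*Proof.* Let $m=\lfloor r/2\rfloor$. We have $d=m$ if and only if the polynomials $\lambda^j$ and $\lambda^jg$, $0\le j<m$, are independent modulo $\chi$. This holds for $g=\lambda^m$, and hence outside a proper algebraic set. ∎

Filters with the simplest rational descriptions gain the least. For a resolvent, or for the projection onto one eigenspace as in finite-time consensus, we have $d\le1$ and nothing is saved.

**Example.** Take $\chi=\lambda^5$ and $g=\lambda^4-\lambda^2+2$, for which $d=2$ and $\kappa=3$. Compute

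$$
\begin{aligned}
\boldsymbol u_1&=\boldsymbol S\boldsymbol x(1)+\boldsymbol x(2),&\boldsymbol u_2&=\boldsymbol S\boldsymbol u_1+\boldsymbol x(1),&\boldsymbol u_3&=\boldsymbol S\boldsymbol u_2,\\
\boldsymbol u_4&=\boldsymbol S\boldsymbol u_3-\boldsymbol x(1),&\boldsymbol u_5&=\boldsymbol S\boldsymbol u_4,&\boldsymbol u_6&=\boldsymbol S\boldsymbol u_5+2\boldsymbol x(1).
\end{aligned}
$$

Since $\boldsymbol S^5=\boldsymbol 0$, we get $\boldsymbol u_6=g(\boldsymbol S)\boldsymbol x(1)$ and $\boldsymbol u_5-\boldsymbol u_3+2\boldsymbol u_1=g(\boldsymbol S)\boldsymbol x(2)$. Two outputs cost six shifts instead of eight.

## IV. Performance Analysis

The divisibility argument in Theorem 1 does not tolerate errors. We replace it with an analytic inequality whose constants do not depend on $T$.

### A. Symbols and lossless factors

A *symbol of rate $K$* is a $T\times T$ matrix $\boldsymbol P(w)$ whose rows are obtained from those of $\boldsymbol I$ by real linear combinations, at most $KT$ multiplications by $w$, and at most $KT$ multiplications by $w^{-1}$. If $\boldsymbol P(w)$ is such a symbol, so is $\boldsymbol P(1/w)$.

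A linear strategy of rate $K$ gives a symbol of rate $K$ through $\lambda=(w+w^{-1})/2$. So does a ring protocol, since transmissions in the two directions act as $w$ and $w^{-1}$ in the Fourier basis of the cycle. Its limiting mean-square error is

$$
\int_0^{2\pi}|\boldsymbol P(e^{\mathrm i\theta})-f(\cos\theta)\boldsymbol I|^2\,\frac{d\theta}{2\pi}. \tag{7}
$$

**Lemma 3 (Lossless factor).** *For each symbol of rate $K$, there is a polynomial matrix $\boldsymbol\Theta(w)$, unitary on $|w|=1$, such that $\boldsymbol P\boldsymbol\Theta$ is polynomial in $w$ and*

$$
|w|^K\le|\boldsymbol\Theta(w)|\le1\qquad\text{for }|w|\le1. \tag{8}
$$

*Proof.* Start with $\boldsymbol\Theta=\boldsymbol I$, and maintain the property that $\boldsymbol v\boldsymbol\Theta$ is polynomial for every available row $\boldsymbol v$. Linear combinations and multiplications by $w$ preserve it.

When $\boldsymbol v$ is to be multiplied by $w^{-1}$, let $\boldsymbol\Pi$ be a rank-one orthogonal projector that fixes the row $(\boldsymbol v\boldsymbol\Theta)(0)$. Replace $\boldsymbol\Theta$ by $\boldsymbol\Theta(\boldsymbol I-\boldsymbol\Pi+w\boldsymbol\Pi)$. Then $\boldsymbol v\boldsymbol\Theta$ vanishes at $0$, and the property is preserved.

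Each of these Blaschke–Potapov factors is unitary on the circle, contractive in the disc, and has determinant $w$. There are at most $KT$ of them. The arithmetic-geometric mean inequality gives $|\boldsymbol\Theta|\ge|\det\boldsymbol\Theta|^{1/T}\ge|w|^K$. ∎

### B. Interference analysis

On the unit circle, define the *mean response* and the *interference* of a symbol by

$$
p=\tfrac1T\mathrm{Tr}\,\boldsymbol P,\qquad \rho=|\boldsymbol P-p\boldsymbol I| .
$$

Writing $f$ for $f(\cos\theta)$, orthogonality gives

$$
|\boldsymbol P-f\boldsymbol I|^2=|p-f|^2+\rho^2. \tag{9}
$$

The degree of $p$ can be as large as $KT$. The next lemma shows that any content of $p$ beyond degree $2K$ is paid for in interference.

**Lemma 4 (Interference inequality).** *For a symbol of rate $K$, an integer $n>2K$, and complex polynomials $\phi_1(w),\phi_2(w)$,*

$$
\left|\int_0^{2\pi}p\,w^n\phi_1\phi_2\,\frac{d\theta}{2\pi}\right|
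\le\sqrt{\frac{\pi K}{n-2K}}\ \|\phi_1\|_2\,\|\phi_2\rho\|_2 . \tag{10}
$$

*Proof.* Put $w=e^{\mathrm i\zeta}$, with $\zeta=\theta+\mathrm i\sigma$ and $\sigma\ge0$. Primes denote derivatives in $\zeta$, and $\bar\partial=\frac12(\partial_\theta+\mathrm i\partial_\sigma)$. Double integrals are over $0\le\theta\le2\pi$ and $\sigma>0$, with measure $d\theta\,d\sigma/2\pi$. Set $b=n-2K$.

*Step 1: extension of the mean response.* With $\boldsymbol\Theta$ from Lemma 3, let

$$
\boldsymbol B=\boldsymbol P\boldsymbol\Theta,\qquad
\beta=\frac{\langle\boldsymbol B,\boldsymbol\Theta\rangle}{|\boldsymbol\Theta|^2},\qquad
\boldsymbol\Omega=\boldsymbol B\wedge\boldsymbol\Theta,\qquad
u=\log|\boldsymbol\Theta|^2 .
$$

The exterior product is that of the Hilbert space of matrices, with

$$
\langle\boldsymbol A_1\wedge\boldsymbol A_2,\boldsymbol A_3\wedge\boldsymbol A_4\rangle
=\langle\boldsymbol A_1,\boldsymbol A_3\rangle\langle\boldsymbol A_2,\boldsymbol A_4\rangle
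-\langle\boldsymbol A_1,\boldsymbol A_4\rangle\langle\boldsymbol A_2,\boldsymbol A_3\rangle .
$$

Thus $\boldsymbol\Omega$ is a vector-valued polynomial in $w$. On $\sigma=0$, unitarity gives $\beta=p$ and $|\boldsymbol\Omega|=\rho$. By (8),

$$
-2K\sigma\le u\le0. \tag{11}
$$

Direct differentiation yields

$$
\bar\partial\beta=\frac{\langle\boldsymbol\Omega,\boldsymbol\Theta'\wedge\boldsymbol\Theta\rangle}{|\boldsymbol\Theta|^4},\qquad
\Delta u=\frac{4|\boldsymbol\Theta'\wedge\boldsymbol\Theta|^2}{|\boldsymbol\Theta|^4}.
$$

Consequently $2|\bar\partial\beta|\le|\boldsymbol\Omega|\,e^{2K\sigma}\sqrt{\Delta u}$. The factor $2K$ in the lemma comes from this estimate.

The function $\beta w^n\phi_1\phi_2$ is periodic in $\theta$ and is $O(e^{-(n-K)\sigma})$. Integrating its $\bar\partial$ derivative shows that the left side of (10) is at most

$$
\iint|\phi_1|\,|\phi_2\boldsymbol\Omega|\,e^{-b\sigma}\sqrt{\Delta u}. \tag{12}
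$$

*Step 2: a weighted bound on $\Delta u$.* We may assume $\phi_1\ne0$. Let $\psi=|\phi_1|^2\sigma^{1/2}e^{-b\sigma}$. Away from the zeros of $\phi_1$,

$$
\Delta\psi\ge\psi\,\Delta\log\psi=-\frac{\psi}{2\sigma^2}.
$$

By continuity, $\Delta\psi\ge-\psi/(2\sigma^2)$ for all $\sigma>0$. Together with (11), this gives $u\Delta\psi\le K\psi/\sigma$.

Apply Green's identity on $\sigma_0\le\sigma\le\sigma_1$. The boundary terms involve $\psi u_\sigma-u\psi_\sigma$. The derivative $u_\sigma$ is bounded, because $\boldsymbol\Theta$ is a power of $w$ times a polynomial matrix that is nonzero throughout the closed disc. By (11), the boundary terms are $O(\sigma_0^{1/2})$ at the lower end and decay exponentially at the upper end. Letting $\sigma_0\to0$ and $\sigma_1\to\infty$, we obtain

$$
\iint\psi\,\Delta u\le K\iint|\phi_1|^2\sigma^{-1/2}e^{-b\sigma}\le K\sqrt{\pi/b}\,\|\phi_1\|_2^2. \tag{13}
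$$

The last step uses the fact that the mean square of a polynomial over a circle increases with the radius.

*Step 3: conclusion.* The same fact, applied to $\phi_2\boldsymbol\Omega$, gives

$$
\iint|\phi_2\boldsymbol\Omega|^2\sigma^{-1/2}e^{-b\sigma}\le\sqrt{\pi/b}\,\|\phi_2\rho\|_2^2. \tag{14}
$$

By the Cauchy–Schwarz inequality, (12) is at most the geometric mean of the right sides of (13) and (14). This is (10). ∎

For integers $K\ge1$ and $n>2K$, define

$$
C_{K,n}=1+24\sqrt{\frac{K}{n-2K}} .
$$

**Lemma 5 (Extraction of a polynomial).** *For a symbol of rate $K$ and any size, the error $e(\theta)=|\boldsymbol P(e^{\mathrm i\theta})-f(\cos\theta)\boldsymbol I|$ satisfies*

$$
E_n^\circ(f)\le C_{K,n}\|e\|_2,\qquad E_n(f)\le C_{K,n}\max_\theta e(\theta).
$$

*Proof.* It suffices to approximate $f(\cos\theta)$ by a trigonometric polynomial of degree at most $n$. Its real even part is a polynomial in $\cos\theta$ and has no larger error. By (9), both $|p-f|$ and $\rho$ are at most $e$.

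Take $\phi_2=1$ in (10) and maximize over $\phi_1$. The part of $p$ with frequencies at most $-n$ has norm at most $\sqrt{\pi K/(n-2K)}\,\|\rho\|_2$. The symbol $\boldsymbol P(1/w)$ gives the same bound for frequencies at least $n$. Removing both parts proves the first inequality.

For the second, let $F_{m,s}$ multiply the Fourier coefficient at frequency $-l$ by $\max\{0,1-|l-m|/s\}$. Suppose that $m-s>2K$. Apply (10) with exponent $m-s+1$ and

$$
\phi_1=\phi_2=s^{-1/2}\sum_{l=0}^{s-1}(we^{-\mathrm i\theta_0})^l .
$$

The left side equals $|F_{m,s}p(\theta_0)|$, and so

$$
\max|F_{m,s}p|\le\sqrt{\frac{\pi K}{m-s-2K}}\ \max\rho. \tag{15}
$$

Put $s_0=\lceil(n-2K)/2\rceil$ and $s_j=2^js_0$. The multiplier of

$$
F_{2K+2s_j,\,s_j}+\tfrac12F_{2K+3s_j,\,s_j}
$$

rises linearly from $0$ at $l=2K+s_j$ to $1$ at $l=2K+2s_j$, and falls linearly to $0$ at $l=2K+4s_j$. The sum over $j\ge0$ equals $1$ for $l\ge2K+2s_0$, hence for all $l>n$, and it vanishes for $l\le0$. By (15), applying this sum to $p$ gives a function bounded by

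$$
\frac{1+2^{-3/2}}{1-2^{-1/2}}\sqrt{\frac{\pi K}{s_0}}\,\max\rho\le8.2\sqrt{\frac K{s_0}}\,\max\rho .
$$

Subtract from $p$ this function and its counterpart for positive frequencies. What remains has degree at most $n$. Since $16.4\sqrt2<24$, the second inequality follows. ∎

### C. General strategies

We next show that nonlinear processing and randomization do not escape this bound.

**Lemma 6 (Reduction to linear strategies).** *Let $\mu$ be a probability measure on $[-1,1]$, and let $\eta\ge0$. If $\int|\boldsymbol P-f\boldsymbol I|^2d\mu\ge\eta^2$ for every linear strategy with $T$ inputs and rate $K$, then $\mathcal E_T(f,K)\ge\eta$.*

*Proof.* Put $Q=\lfloor KT\rfloor$. All the integrands lie in the span of $f^2$, $\lambda^lf$ and $\lambda^l$, with $l\le2Q$. By Carathéodory's theorem, we may therefore assume that $\mu$ has finitely many atoms $\lambda_j$, with weights $\mu_j>0$.

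Let $\boldsymbol\Lambda$ be diagonal, with $\lambda_j$ repeated $N_j$ times and $N_j/N\to\mu_j$. Take $\boldsymbol S=\boldsymbol O\boldsymbol\Lambda\boldsymbol O^\top$, where $\boldsymbol O$ is a Haar orthogonal matrix. Write $\boldsymbol x(t)=\boldsymbol O\boldsymbol g_t$. The $\boldsymbol g_t$ are independent standard Gaussian vectors, independent of $\boldsymbol O$. Fix a general strategy and condition on its random seed.

We reveal $\boldsymbol O$ on a growing subspace $\mathcal W$, initially the span of $\boldsymbol g_1,\dots,\boldsymbol g_T$. By invariance of the Haar measure, given everything revealed, $\boldsymbol O$ is a uniform isometry from $\mathcal W^\perp$ onto $(\boldsymbol O\mathcal W)^\perp$.

Each vector $\boldsymbol u$ that the strategy shifts is determined by what has been revealed. The component of $\boldsymbol O^\top\boldsymbol u$ in $\mathcal W$ is then known. Its component in $\mathcal W^\perp$ has known length and uniform direction. We can thus generate the latter as a multiple of the projection onto $\mathcal W^\perp$ of a new independent standard Gaussian vector. Add $\boldsymbol O^\top\boldsymbol u$ to $\mathcal W$. Then add $\boldsymbol\Lambda\boldsymbol O^\top\boldsymbol u$ and reveal its image $\boldsymbol S\boldsymbol u$. Treat each output in the same way, omitting the last step.

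This construction uses at most $L=2T+Q$ independent Gaussian vectors. For every outcome,

$$
\boldsymbol O^\top\hat{\boldsymbol y}(t)=\sum_{s=1}^L\tilde P_{ts}(\boldsymbol\Lambda)\boldsymbol g_s,
$$

where $\tilde{\boldsymbol P}$ is produced by linear combinations and at most $Q$ shifts. Its coefficients may depend on the outcome. Setting the last $L-T$ inputs to zero shows that its first $T$ columns form the transfer matrix $\boldsymbol P$ of a linear strategy of rate $K$.

Let $\boldsymbol G_j$ be the $N_j\times L$ block of $[\boldsymbol g_1\cdots\boldsymbol g_L]$ associated with $\lambda_j$. For large $N$ and every outcome,

$$
\begin{aligned}
\frac1{NT}\sum_t\|\hat{\boldsymbol y}(t)-\boldsymbol y(t)\|^2
&=\frac1{NT}\sum_j\big\|(\tilde{\boldsymbol P}(\lambda_j)-f(\lambda_j)[\boldsymbol I\ \boldsymbol 0])\boldsymbol G_j^\top\big\|_F^2\\
&\ge\sum_j\frac{\sigma_{\min}^2(\boldsymbol G_j)}N\,|\boldsymbol P(\lambda_j)-f(\lambda_j)\boldsymbol I|^2\\
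&\ge\eta^2\min_j\frac{\sigma_{\min}^2(\boldsymbol G_j)}{N\mu_j}.
\end{aligned}
$$

The law of the last minimum does not depend on the strategy, and it tends to $1$ in probability by the law of large numbers. Taking expectations and applying Fatou's lemma completes the proof. ∎

**Theorem 2 (Factor-of-two law).** *Under Assumption 1, for all integers $T\ge1$, $K\ge1$ and $n>2K$,*

$$
\frac{E_n(f)}{C_{K,n}}\le\mathcal E_T(f,K)\le E_K(f),\qquad
\frac{E_n^\circ(f)}{C_{K,n}}\le\mathcal E_T^\circ(f,K)\le E_K^\circ(f).
$$

*In particular, for every $\delta>0$,*

$$
E_{\lceil(2+\delta)K\rceil}(f)\le\Big(1+\frac{24}{\sqrt\delta}\Big)\,\mathcal E_T(f,K).
$$

*Proof.* The upper bounds were given in Section II. The lower bound for the ring follows from (7) and Lemma 5.

For the remaining bound, put $\eta=E_n(f)/C_{K,n}$. Let $\mathcal C$ be the convex hull of the functions $\lambda\mapsto|\boldsymbol P(\lambda)-f(\lambda)\boldsymbol I|^2$, over linear strategies with $T$ inputs and rate $K$.

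Running several such strategies on disjoint inputs gives another strategy of rate $K$. Its squared error function is the average of theirs. Lemma 5 holds for every size, so each rational convex combination has maximum at least $\eta^2$. By continuity, so does each element of $\mathcal C$.

Thus $\mathcal C$ is disjoint from the open convex set $\{\varphi\in C[-1,1]:\max\varphi<\eta^2\}$. The Hahn–Banach theorem provides a nonzero separating measure. It is nonnegative because its integral is bounded above on that set. After normalization, we obtain a probability measure $\mu$ with $\int\varphi\,d\mu\ge\eta^2$ for all $\varphi\in\mathcal C$. Lemma 6 now applies. ∎

The hard shifts in Lemma 6 are dense. The ring statement shows that, for linear protocols with identical nodes, the same limit holds on a known graph of degree two.

### D. Sharpness for the heat kernel

**Theorem 3 (The factor two is attained).** *Fix $\tau>0$ and let $f(\lambda)=e^{\tau\lambda}$. Let $n(\epsilon)$ be the least $n$ with $E_n(f)\le\epsilon$, and let $K_T(\epsilon)$ be the least positive integer $K$ with $\mathcal E_T(f,K)\le\epsilon$. For every $T$,*

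$$
\frac12\le\liminf_{\epsilon\to0}\frac{K_T(\epsilon)}{n(\epsilon)}
\le\limsup_{\epsilon\to0}\frac{K_T(\epsilon)}{n(\epsilon)}\le\frac12+\frac1{2T}.
$$

*The same holds on the ring.*

*Proof.* The Fourier coefficient of $e^{\tau\cos\theta}$ at frequency $n+1$ is at least $(\tau/2)^{n+1}/(n+1)!$. With Taylor's formula, this gives

$$
\frac{(\tau/2)^{n+1}}{(n+1)!}\le E_n^\circ(f)\le E_n(f)\le\frac{e^\tau\tau^{n+1}}{(n+1)!}.
$$

Both errors are therefore $\exp(-(1+o(1))\,n\log n)$. Theorem 2 with $n=2K+1$ yields the lower bound.

For the upper bound, take an integer $k\ge\tau$ and work with the variable $\xi=\tau\lambda/k$. Multiplication by $\xi$ costs one shift. Set $\chi=\xi^{2k}$ and $g=\sum_{j<2k}(k\xi)^j/j!$. The Padé polynomials

$$
A_{m,l}(z)=\sum_{j=0}^m\frac{(m+l-j)!\,m!}{(m+l)!\,(m-j)!}\,\frac{z^j}{j!}
$$

satisfy $A_{l,m}(-z)e^z-A_{m,l}(z)=O(z^{m+l+1})$ [20]. They provide two relations of degree $k$:

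$$
\begin{aligned}
(q_1,a_1)&=\big(A_{k,k-1}(-k\xi),\ A_{k-1,k}(k\xi)\big),\\
(q_2,a_2)&=\big(A_{k-1,k}(-k\xi),\ A_{k,k-1}(k\xi)\big).
\end{aligned}
$$

The polynomial $W$ in (3) is divisible by $\xi^{2k}$ and has degree $2k$. Hence $W=c\,\xi^{2k}$, where

$$
|c|=\Big(\frac{k^k(k-1)!}{(2k-1)!}\Big)^2\ge4^{-k}.
$$

Lemma 2 gives a strategy with at most $k(T+1)$ shifts and $\boldsymbol P\equiv g\boldsymbol I\pmod{\xi^{2k}}$.

Measure a polynomial in $\xi$ by the sum of the absolute values of its coefficients. The polynomials $g,q_i,a_i$ have norm at most $e^k$. This norm is submultiplicative and does not increase under reduction modulo $\xi^{2k}$. Exact division by $W$ multiplies it by at most $4^k$.

By (4)–(6), the entries of $\boldsymbol P=\mathrm{adj}(\boldsymbol U)\boldsymbol V$ result from a number of such operations and additions that depends only on $T$. The entries of $\boldsymbol P-g\boldsymbol I$ thus have norm $e^{O_T(k)}$, and they are divisible by $\xi^{2k}$. Since $|\xi|\le\tau/k\le1$,

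$$
\max_{[-1,1]}|\boldsymbol P-f\boldsymbol I|\le e^{O_T(k)}\Big(\frac\tau k\Big)^{2k}+\frac{e^\tau\tau^{2k}}{(2k)!}\le\exp\big(-(2-o(1))\,k\log k\big).
$$

Error $\epsilon$ is therefore reached with $k=(\frac12+o(1))\,n(\epsilon)$, at rate $\lceil k(1+1/T)\rceil$. ∎

Consequently, the last inequality of Theorem 2 fails if $2+\delta$ is replaced by any number below $2$, whatever constant is allowed. The saving in Theorem 3 is asymptotic and assumes block processing in exact arithmetic. We make no claim about its numerical conditioning.

## V. Communication Cost of the Time-Vertex Graph Filter

We return to model (1). The adaptive algorithms of [1] need the regressors $\boldsymbol S^m\boldsymbol x(t-m)$, $0\le m<M$, and obtain them with $M-1$ shifts per sample. Let $M\ge2$. Theorem 1 with $g=\lambda^{M-1}$ shows that this count is optimal among exact linear strategies whenever $r\ge2(M-1)$. Allowing a small error changes its order.

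Let the inputs vanish outside $1\le t\le T$. We measure the error as in (2), with the sum running over all $T+M-1$ outputs. Define

$$
J=\min\Big\{M-1,\ \big\lceil\sqrt{2M\log(2/\epsilon)}\,\big\rceil\Big\}.
$$

Let $\mathsf T_j$ be the Chebyshev polynomials. Consider the recursion

$$
\begin{aligned}
\boldsymbol u_0(t)&=\boldsymbol x(t),\qquad\boldsymbol u_1(t)=\boldsymbol S\boldsymbol u_0(t-1),\\
\boldsymbol u_j(t)&=2\boldsymbol S\boldsymbol u_{j-1}(t-1)-\boldsymbol u_{j-2}(t-2),\qquad2\le j\le J.
\end{aligned} \tag{16}
$$

It is causal, uses one round of $J$ scalars per time instant, and gives $\boldsymbol u_j(t)=\mathsf T_j(\boldsymbol S)\boldsymbol x(t-j)$. Let $X_m$ be a sum of $m$ independent uniform signs. From its stored values, each node forms its entry of

$$
\hat{\boldsymbol z}_m(t)=\sum_{j=0}^{\min\{m,J\}}\Pr(|X_m|=j)\,\boldsymbol u_j(t-m+j). \tag{17}
$$

**Theorem 4 (Optimal order for the time-vertex model).** *Under Assumption 1, there are absolute constants $c,\epsilon_0>0$ such that the following holds for all $T\ge1$, $M\ge2$ and $0<\epsilon\le\epsilon_0$.*

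*(a) The strategy (16)–(17) has rate $J$. For every $\boldsymbol h$ with $\|\boldsymbol h\|\le1$, the output $\sum_mh_m\hat{\boldsymbol z}_m(t)$ approximates (1) with error at most $\epsilon$.*

*(b) If general strategies of integer rate $K\ge1$ achieve error at most $\epsilon$ for all such filters, then $K\ge cJ$. This holds even if $\boldsymbol h$ is known.*

*Proof.* Since $\cos^m\theta=\mathbb E\cos(X_m\theta)$, we have

$$
\lambda^m=\sum_j\Pr(|X_m|=j)\,\mathsf T_j(\lambda).
$$

Thus $\hat{\boldsymbol z}_m(t)=p_m(\boldsymbol S)\boldsymbol x(t-m)$, where $p_m$ is this sum truncated at degree $J$. On $[-1,1]$,

$$
|p_m(\lambda)-\lambda^m|\le\Pr(|X_m|>J).
$$

This probability is zero if $J=M-1$. Otherwise it is at most $2e^{-J^2/2M}\le\epsilon$, by Hoeffding's inequality. The inputs are independent, so the mean-square error is at most $\epsilon^2\|\boldsymbol h\|^2$. Skipping shifts of zero signals leaves $JT$ shifts. This proves (a).

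For (b), put $m=M-1$ and take the filter whose only nonzero coefficient is $h_m=1$. Up to a delay, the task is that of Section II with $f=\lambda^m$. Theorem 2 gives $E_{3K}(f)\le25\epsilon$.

Let $V_n$ be the de la Vallée-Poussin mean. Its multiplier equals $1$ up to frequency $n$ and decreases linearly to $0$ at $2n$, and its norm on continuous functions is at most $3$. Evaluating at $\theta=0$ gives

$$
\Pr(|X_m|\ge2n)\le f(1)-(V_nf)(1)\le4E_n(f).
$$

Hence $\Pr(|X_m|\ge6K)\le100\epsilon$.

The standard lower bound for binomial tails gives an absolute $c_0\in(0,1)$ with $\Pr(|X_m|\ge s)\ge c_0e^{-s^2/(c_0m)}$ for $0\le s\le m/2$. With $\epsilon_0=(c_0/100)^2$, we conclude that

$$
K\ge\min\Big\{\frac m{12},\ \sqrt{\frac{c_0\,m\log(1/\epsilon)}{72}}\Big\}\ge cJ .\qquad∎
$$

Recursion (16) does not depend on $\boldsymbol h$, so it can supply regressors to adaptive filters, including node-varying ones. With white inputs, the entries of each node's regressor remain uncorrelated. The diagonal preconditioner of [1] therefore carries over with $p_m(\boldsymbol S)$ in place of $\boldsymbol S^m$. The local arithmetic in (17) is $O(MJ)$ per sample. The count in Theorem 4 does not include the exchange of estimates in the combination step of diffusion LMS.

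## VI. Conclusion

Sharing shifts across a stream can halve the communication needed by a graph filter. In the models studied here, it cannot do substantially better. For exact linear filtering, the optimal cost was found for every shift and every filter. For approximate filtering, the factor-of-two law holds for every continuous response and every strategy that accesses the graph through shifts, and the heat kernel attains it. For the time-vertex model, the cost at fixed accuracy is of order $\sqrt M$.

The lower bounds do not cover node-dependent designs computed from the entries of a particular shift operator, such as those of [7]. Their streaming cost remains open, as does the leading constant in Theorem 4.
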